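\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[title]{appendix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\bf\Large The Exact Stepsize Window for $\ell_{1\text{-}2}$ Iterative Thresholding with Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
The iterative thresholding algorithm with truncation (ITAT) of Hu, Wang and Yang solves sparse linear inverse problems by $\ell_{1\text{-}2}$ regularization, and contains iterative hard thresholding as a special case. Suppose that it truncates at the true sparsity $s$. For every constant stepsize $v$, we find the supremum of the bounds $\delta$ on the restricted isometry constant $\delta_{3s}$ that guarantee, uniformly in $s$, geometric convergence to the true solution up to noise and regularization errors. The main case is $v>1$, where the threshold is an explicit algebraic curve determined by attracting cycles of period two. It lies strictly below the stability limit $v=2/(1+\delta)$, and the stepsize window ends at $2-(2^{1/4}+o(1))\sqrt\delta$ as $\delta\to0$. Beyond the threshold we construct noiseless problems on which the algorithm fails when started from zero. We also consider truncation levels $t\ge s/\tau$ with $\tau<1$. Here some stepsize larger than one tolerates a larger $\delta_{2t+s}$ than any stepsize $v\le1$. For $\tau\le1/4$, the best threshold over all constant stepsizes is exactly $\sqrt{2/(2+2\sqrt\tau+\tau)}$.

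\section{Introduction}

Let an $s$-sparse vector $\bar x\in\R^n$ be observed through
\begin{equation}\label{eq-model}
b=A\bar x+\varepsilon,
\end{equation}
where $A\in\R^{m\times n}$ is given and $\varepsilon$ is noise. One nonconvex model for estimating $\bar x$ is the $\ell_{1\text{-}2}$ regularization problem \cite{YLHX}
\[
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|_2^2+\lambda(\|x\|_1-\|x\|_2).
\]
Starting from the proximal formula of \cite{LouYan}, Hu, Wang and Yang \cite{HWY} proposed the iterative thresholding algorithm with truncation (ITAT):
\begin{equation}\label{eq-ITAT}
x^{k+1}:=\mathbb H_t\circ\mathbb T_{v\lambda}\bigl(x^k-vA^\top(Ax^k-b)\bigr).
\end{equation}
Here $v>0$ is the stepsize, and $\mathbb H_t$ keeps $t$ entries of largest magnitude, with ties broken arbitrarily. The thresholding operator is $\mathbb T_\lambda(y):=(1+\lambda/\|z\|_2)z$ with $z_i:=(|y_i|-\lambda)_+\operatorname{sign}(y_i)$, and $\mathbb T_\lambda(y):=0$ if $z=0$. For $\lambda=0$, \eqref{eq-ITAT} is iterative hard thresholding (IHT) \cite{BD}.

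For $t=s$ and a restricted isometry constant $\delta=\delta_{3s}<\frac{\sqrt5-1}2$, \cite[Theorem 3.1]{HWY} bounds the error of the ITAT by a geometrically decaying term plus $\mathcal O(\|\varepsilon\|_2+\sqrt s\lambda)$. Its wider range of stepsizes is one of the advances claimed over \cite{HHY}. The proof gives the contraction factor $\frac{\sqrt5+1}2(|1-v|+v\delta)$, which is less than one precisely when
\begin{equation}\label{eq-old}
\frac{3-\sqrt5}{2(1-\delta)}<v<\frac{\sqrt5+1}{2(1+\delta)}.
\end{equation}
The upper endpoint is printed in \cite{HWY} with $1-\delta$ in the denominator. This appears to be a sign slip, and Example \ref{ex-cycle} shows that the printed range is not valid. The question is then how far \eqref{eq-old} can really be extended.

Two methods dominate the earlier work. The first bounds the error after one step by a multiple of the error before it \cite{BD,Foucart,HHY,HWY,MZ}. With the tight truncation inequality of Shen and Li \cite{SL}, it gives the condition $\delta_{3s}<\frac{\sqrt5-1}2$ for IHT with $v=1$. This condition is due to Zhao and Luo \cite{ZL}, who conjectured that it is optimal. The second method uses descent of the objective, often together with an analysis of fixed points \cite{BE,CT,GK,LB}; see \cite{LouYan,WDY} for the $\ell_{1\text{-}2}$ penalty. It requires a small stepsize, such as $v\le1/(1+\delta_{2s})$. To our knowledge, neither method has produced matching necessary and sufficient conditions for any $v>1$.

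This paper determines the threshold on $\delta_{3s}$ for every constant stepsize, when $t=s$ and the guarantee is to hold for all $s$; see Theorem \ref{thm-window}. Apart from its endpoints, the valid range for $\delta<\frac{\sqrt5-1}2$ is
\begin{equation}\label{eq-new}
\frac{\delta}{1-\delta^2}<v<v_+(\delta),
\end{equation}
where $v_+$ is given by the algebraic condition \eqref{eq-closed}. The lower endpoint comes from a spurious fixed point, which also confirms the conjecture of \cite{ZL}. Most of our work concerns the upper endpoint. Past it, the iterates can alternate forever between two wrong supports, although the gradient step is still a contraction.

The experiments in \cite[Section 4]{HWY} also run the ITAT with $t>s$, a case outside its theorem. If $s\le\tau t$, the one-step method with the inequality of \cite{SL} gives the condition $\delta_{2t+s}<\frac12(\sqrt{4+\tau}-\sqrt\tau)$, and it favors $v=1$. We show that a stepsize $v>1$ improves this condition for every $\tau<1$, and we find the best possible condition for $\tau\le\frac14$; see Theorem \ref{thm-over}. All of the results include IHT.

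The convergence proof treats \eqref{eq-ITAT} as inexact alternating minimization of an energy of two consecutive iterates. This idea comes from synchronous networks with symmetric weights, whose cycles have period at most two \cite{GO,MW}. Constructing a quadratic that makes a prescribed point stationary was used for lower bounds in \cite{LB}. What we add is a quantitative analysis of the cycles of period two, and examples that match it.

Section 2 proves convergence, Section 3 constructs the examples and derives the thresholds, and Section 4 gives numerical values. The proof of Proposition \ref{prop-regular} is in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $\one$ is the all-ones vector, and $\cS:=\operatorname{supp}(\bar x)$. The vector $x_\cI$ agrees with $x$ on $\cI$ and vanishes elsewhere. The restricted isometry constant $\delta_j$ of $A$ is the least $\delta$ such that $|\|Ax\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $j$-sparse $x$. Given $v\in(0,2)$ and $0<R<\min\{v,2-v\}$, we write
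\begin{equation}\label{eq-PQ}
w:=2-v,\qquad P:=v^2-R^2,\qquad Q:=w^2-R^2.
\end{equation}
The number $R$ plays the role of $v\delta$.

\section{Convergence theory}

We first specify success and failure. The case $\tau=1$ below covers the setting $t=s$ of \cite{HWY}.

\begin{definition}
Let $\delta\in(0,1)$, $v>0$ and $\tau\in(0,1]$.
\begin{enumerate}[{\rm(i)}]
\item The triple $(\delta,v,\tau)$ is \emph{convergent} if there are $C>0$ and $\rho\in(0,1)$, depending only on the triple, such that \eqref{eq-ITAT} satisfies
\begin{equation}\label{eq-conv}
\|x^k-\bar x\|\le C\rho^k\|x^0-\bar x\|+C(\|\varepsilon\|+\sqrt t\,\lambda)\qquad(k\ge1)
\end{equation}
whenever $s\le\tau t$, $t\le n$, $\delta_{2t+s}\le\delta$, $\lambda\ge0$, $\bar x$ is $s$-sparse and $x^0$ is $t$-sparse.
\item The triple is \emph{trapping} if there are $s\le\tau t$, a square matrix $A$ with $\|A^\top A-I\|\le\delta$, an $s$-sparse $\bar x$ and $c>0$ such that, for $b=A\bar x$,
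\[
\lambda+\|x^0\|\le c\quad\Longrightarrow\quad\|x^k-\bar x\|\ge c\ \text{ for all }k\ge1.
\]
\end{enumerate}
\end{definition}

If $x^0$ is not sparse, \eqref{eq-conv} applies from $x^1$ on. A trapping triple is not convergent, and it remains trapping when $\delta$ increases. The iteration is positively homogeneous in $(\bar x,\varepsilon,\lambda,x^0)$. Hence, in the trapping case, any fixed $\lambda$ and $x^0$ leave an error of at least $cN$ on the signal $N\bar x$ once $N$ is large.

\subsection{Regularity conditions}

Suppose that IHT alternates between $x$ and $y$, discarding $g$ when it produces $x$ and discarding $h$ when it produces $y$. The next definition records what the truncation alone says about these vectors.

\begin{definition}
A \emph{pattern} of size $t$ with levels $\alpha,\beta\ge0$ consists of vectors $\bar x,x,y,g,h$ and index sets $\cI,\cJ$ of cardinality $t$ such that
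\[
x=x_\cI,\quad g_\cI=0,\quad \|g\|_\infty\le\alpha\le\min_{i\in\cI}|x_i|,
\]
\[
y=y_\cJ,\quad h_\cJ=0,\quad \|h\|_\infty\le\beta\le\min_{i\in\cJ}|y_i|.
\]
For a pattern, put $r:=x-\bar x$, $r':=y-\bar x$, $p:=r+r'$, $q:=r-r'$ and
\begin{gather*}
\Phi_+:=R^2\|p\|^2-\|vp+g+h\|^2,\qquad \Phi_-:=R^2\|q\|^2-\|wq+g-h\|^2,\\
\Psi:=\langle r,r+g\rangle-\langle r',r'+h\rangle.
\end{gather*}
\end{definition}

To see where these quantities come from, let $M:=I-vA^\top A$ and $B:=M-(1-v)I=v(I-A^\top A)$. A noiseless cycle satisfies
\begin{equation}\label{eq-cycle}
Mr'=r+g,\qquad Mr=r'+h.
\end{equation}
Taking the sum and the difference gives the equivalent equations
\begin{equation}\label{eq-cycle2}
Bp=vp+g+h,\qquad Bq=-(wq+g-h).
\end{equation}
Thus $\Phi_\pm\ge0$ if $\|B\|\le R$, and $\Psi=0$ because $M$ is symmetric. The following condition therefore excludes nontrivial cycles when $\|B\|<R$.

\begin{definition}
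Let $0<R<\min\{v,2-v\}$. The triple $(R,v,\tau)$ is \emph{regular} if there are $\theta\ge1$ and $\sigma_0\ge0$ such that every pattern, of any size $t$, with $|\cS|\le\tau t$ satisfies
\begin{equation}\label{eq-regular}
\Phi_++\theta\Phi_-\le\sigma_0|\Psi|.
\end{equation}
\end{definition}

For $\theta\ge1$, write
\[
K_\theta:=R^2\Bigl(\frac1P+\frac\theta Q\Bigr),\qquad d_\theta:=\frac{4\theta}{1+\theta}-(1+\theta)R^2.
\]
The condition that governs stepsizes $v>1$ is
\begin{equation}\label{eq-W}
K_\theta<\min\{2\theta Q,\ d_\theta\}\quad\text{for some }\theta\ge1.
\end{equation}
The following sufficient conditions are proved in Appendix \ref{app}.

\begin{proposition}\label{prop-regular}
The triple $(R,v,\tau)$ is regular in each of the following cases:
\begin{enumerate}[{\rm(i)}]
\item $v\le1$, $R>0$ and $\sqrt\tau R\le P$;
\item $1<v<2$, $0<R<2-v$, $\tau=1$ and \eqref{eq-W} holds;
\item $\tau\le\frac14$, $R=\frac2{2+\sqrt\tau}$ and $v^2=R^2+\sqrt\tau R$;
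\item $\tau<1$, $v>1$ is sufficiently close to $1$ (depending on $\tau$), and $R>0$ solves $v^2=R^2+\sqrt\tau R$.
\end{enumerate}
\end{proposition}

\subsection{Two-step energy and global convergence}

In this subsection $(R,v,\tau)$ is regular, $v\delta<R$, $s\le\tau t$ and $\delta_{2t+s}\le\delta$. The positive constants $c,C$, and those hidden in $\mathcal O(\cdot)$, depend only on $(\delta,R,v,\tau)$ and may change from line to line.

Let $\xi:=vA^\top\varepsilon$, so that the gradient step is $G(y):=\bar x+M(y-\bar x)+\xi$. For any index set $\Omega$ with $|\Omega|\le2t+s$, the principal submatrices satisfy
\begin{equation}\label{eq-RIP}
\|B_{\Omega\Omega}\|\le v\delta,\qquad\|M_{\Omega\Omega}\|\le|1-v|+v\delta<1,
\end{equation}
and $\|\xi_\Omega\|\le v\sqrt{1+\delta}\,\|\varepsilon\|$. For $t$-sparse $x,y$, with $r=x-\bar x$ and $r'=y-\bar x$, define
\begin{gather*}
E(x,y):=\tfrac12\|r\|^2+\tfrac12\|r'\|^2-\langle r,Mr'\rangle-\langle\xi,r+r'\rangle,\\
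\Delta(x,y):=E(x,y)-\min_{\|z\|_0\le t}E(z,y).
\end{gather*}
The energy $E$ is symmetric. As a function of $x$, it equals $\frac12\|x-G(y)\|^2$ plus a constant.

\begin{lemma}\label{lem-step}
There is a set $\cI$ of $t$ indices of largest magnitude in $G(x^k)$ such that $x^{k+1}=(\mathbb T_{v\lambda}(G(x^k)))_\cI$. Moreover,
\[
\Delta(x^{k+1},x^k)=\tfrac12\|x^{k+1}-G(x^k)_\cI\|^2\le\tfrac12tv^2\lambda^2.
\]
\end{lemma}
\begin{proof}
For fixed $y$, the magnitude of $(\mathbb T_{v\lambda}(y))_i$ is a nondecreasing function of $|y_i|$, and it is strictly increasing where it is nonzero. This gives $\cI$. The vector $G(x^k)_\cI$ minimizes $E(\cdot,x^k)$ over $t$-sparse vectors, which gives the equality. The inequality follows from the bound $\|\mathbb T_{v\lambda}(y)-y\|_\infty\le v\lambda$ of \cite[Lemma 3.2]{HWY}.
\end{proof}

This lemma uses no assumption on $A$. The next one says that a pair which is nearly optimal in each argument is close to the true solution.

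\begin{lemma}\label{lem-dom}
For all $t$-sparse $x$ and $y$,
\[
\|x-\bar x\|^2+\|y-\bar x\|^2\le C\bigl(\Delta(x,y)+\Delta(y,x)+\|\varepsilon\|^2\bigr).
\]
\end{lemma}
\begin{proof}
Let $D^2$ denote the bracket on the right. Choose sets $\cI\supseteq\operatorname{supp}(x)$ and $\cJ\supseteq\operatorname{supp}(y)$ of cardinality $t$. Restrict all vectors and matrices to $\Omega:=\cS\cup\cI\cup\cJ$. Let $z:=G(y)_\Omega$, and let $\alpha$ be its $t$-th largest magnitude. Since $\|\mathbb H_t(z)\|^2=t\alpha^2+\sum_i(z_i^2-\alpha^2)_+$, we have
\begin{align*}
2\Delta(x,y)&\ge\|x-z\|^2-\|\mathbb H_t(z)-z\|^2\\
&=\|x-z_\cI\|^2+\sum_{i\in\cI}(\alpha^2-z_i^2)_++\sum_{i\notin\cI}(z_i^2-\alpha^2)_+.
\end{align*}
Move each $z_i$ to a nearest number of magnitude at least $\alpha$ if $i\in\cI$, and of magnitude at most $\alpha$ otherwise. Write the result as $\tilde x+g$, with $\tilde x$ supported in $\cI$ and $g_\cI=0$. As $(|z_i|-\alpha)^2\le|z_i^2-\alpha^2|$, both $\|\tilde x+g-z\|$ and $\|\tilde x-x\|$ are $\mathcal O(D)$. Construct $\tilde y$ and $h$ from $G(x)_\Omega$ in the same way.

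Then $(\bar x,\tilde x,\tilde y,g,h)$ is a pattern. It satisfies \eqref{eq-cycle}, and hence \eqref{eq-cycle2}, up to errors of norm $\mathcal O(D)$. For this pattern put $N^2:=\|r\|^2+\|r'\|^2=\frac12(\|p\|^2+\|q\|^2)$. By \eqref{eq-RIP} and the symmetry of $M$,
\[
\Phi_++\theta\Phi_-\ge2(R^2-v^2\delta^2)N^2-\mathcal O(DN+D^2),\qquad|\Psi|=\mathcal O(DN).
\]
Now \eqref{eq-regular} gives $N=\mathcal O(D)$. The lemma follows, because $\tilde x$ and $\tilde y$ are within $\mathcal O(D)$ of $x$ and $y$.
\end{proof}

\begin{theorem}\label{thm-conv}
If $(R,v,\tau)$ is regular and $0<\delta<R/v$, then $(\delta,v,\tau)$ is convergent.
\end{theorem}
\begin{proof}
For $k\ge1$, put
\[
E_k:=E(x^k,x^{k-1}),\quad N_k^2:=\|x^k-\bar x\|^2+\|x^{k-1}-\bar x\|^2,\quad\nu^2:=\|\varepsilon\|^2+t\lambda^2.
\]
By \eqref{eq-RIP} and the bound on $\xi_\Omega$,
\begin{equation}\label{eq-coercive}
cN_k^2-C\nu^2\le E_k\le CN_k^2+C\nu^2.
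\end{equation}
The symmetry of $E$ gives
\[
E_{k+1}=E_k-\Delta(x^{k-1},x^k)+\Delta(x^{k+1},x^k).
\]
By Lemma \ref{lem-step}, $\Delta(x^{k+1},x^k)$ and $\Delta(x^k,x^{k-1})$ are $\mathcal O(\nu^2)$. Lemma \ref{lem-dom} then shows that $\Delta(x^{k-1},x^k)\ge cN_k^2-C\nu^2$. Together with \eqref{eq-coercive}, this yields
\[
E_{k+1}\le\rho^2E_k+C\nu^2
\]
for some $\rho\in(0,1)$. Since $\bar x$ is $t$-sparse,
\[
E_1\le E(\bar x,x^0)+\Delta(x^1,x^0)\le\|x^0-\bar x\|^2+C\nu^2.
\]
Iterating the recursion and using the lower bound in \eqref{eq-coercive} proves \eqref{eq-conv}.
\end{proof}

\section{Lower bounds and exact thresholds}

\subsection{From patterns to trapped iterations}

Call a pattern \emph{symmetric} if some symmetric orthogonal matrix $\Pi$ satisfies $\Pi\bar x=\bar x$, $\Pi x=y$ and $\Pi g=h$. We turn such a pattern into an attracting cycle. We then add coordinates that steer the iterates from zero into the cycle.

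\begin{lemma}\label{lem-trap}
Let $0<R<\min\{v,2-v\}$. Suppose that a symmetric pattern of size $t$ has $\alpha=\beta=1$, $\cI\not\subseteq\cS$, $\cJ\not\subseteq\cS$ and $\Phi_+>0$. Suppose also that either $\Phi_->0$ or $(x,g)=(y,h)$.
\begin{enumerate}[{\rm(i)}]
\item If $|\cS|=t$, then $(R/v,v,1)$ is trapping, with the truncation level equal to the true sparsity.
\item If $|\cS|<\tau t$, then $(R/v,v,\tau)$ is trapping.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiply $g$ and $h$ by $1-3\varrho$, where $\varrho\in(0,\frac13)$ is small enough to preserve the assumptions. The vectors $p$ and $vp+g+h$ lie in the $+1$ eigenspace of $\Pi$, while $q$ and $wq+g-h$ lie in its $-1$ eigenspace. The last two vectors vanish if $(x,g)=(y,h)$. Any nonzero vector $u$ can be mapped to any $u'$ by a symmetric map of norm $\|u'\|/\|u\|$, namely a multiple of a reflection or of the identity. Applying this in each eigenspace gives a symmetric $B$ with $\|B\|<R$ that satisfies \eqref{eq-cycle2}. Then $M:=(1-v)I+B$ satisfies \eqref{eq-cycle} and $\|M\|<1$.

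Let $U:=(1-v-R,1-v+R)\subset(-1,1)$. The sequences $(\mu^k)_{k\ge0}$ with $\mu\in U$ span a dense subspace of the space of null sequences with the supremum norm. Indeed, a summable sequence that annihilates all of them defines a power series vanishing on $U$, and so it is zero. Hence there are an integer $\ell$, a diagonal matrix $\Lambda\in\R^{\ell\times\ell}$ with diagonal entries in $U$, and $a\in\R^\ell$ such that
\begin{equation}\label{eq-impulse}
\|My\|\cdot\max\Bigl\{|a^\top\one-1|,\ \sup_{k\ge1}|a^\top\Lambda^k\one|\Bigr\}\le\tfrac12(1-\|M\|)\varrho.
\end{equation}

Take $L$ copies of the pattern and $\ell$ extra coordinates, and use the truncation level $Lt+\ell$. In case (i) take $L=1$. In case (ii) take $L$ so large that $L|\cS|+\ell\le\tau(Lt+\ell)$. Let $W$ consist of $L$ copies of $-(My)a^\top$ stacked vertically. For small $\zeta>0$, set
\[
\widehat M:=\begin{pmatrix}I_L\otimes M&\zeta W\\ \zeta W^\top&\Lambda\end{pmatrix},\qquad
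\hat x:=(\bar x,\dots,\bar x,\zeta^{-1}\one).
\]
Then $\|\widehat M-(1-v)I\|<R$. Thus $A:=((I-\widehat M)/v)^{1/2}$ is well defined and $\|A^\top A-I\|<R/v$.

Run the ITAT with $b=A\hat x$ and $\lambda+\|x^0\|\le\zeta$. Let $r^k_{\rm ex}$ be the extra coordinates of $x^k-\hat x$, and put $u^k:=\zeta r^k_{\rm ex}+\Lambda^k\one$. We claim that, for small $\zeta$:
\begin{enumerate}[(a)]
\item $\|u^k\|\le\zeta$ for all $k\ge0$;
\item for all $k\ge1$, each of the $L$ blocks of $x^k$ is within $\varrho$ of $x$ if $k$ is odd, and of $y$ if $k$ is even.
\end{enumerate}
We have $\|u^0\|\le\zeta^2$. Assume the claims up to $k$. The implied constants below are independent of $k$ and $\zeta$.

If a block of $x^k$ equals $z$, the same block of the next gradient step is
\[
\bar x+M(z-\bar x)+(a^\top\Lambda^k\one)My+\mathcal O(\zeta).
\]
For $k=0$ we have $z=\mathcal O(\zeta)$, and for $k\ge1$ claim (b) applies. In both cases, \eqref{eq-cycle} and \eqref{eq-impulse} show that this vector is within
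\begin{equation}\label{eq-near}
\tfrac12(1+\|M\|)\varrho+\mathcal O(\zeta)<\varrho
\end{equation}
of $x+g$ if $k$ is even, and of $y+h$ if $k$ is odd. The extra entries of the gradient step are at least $(1-\|\Lambda\|)/\zeta-\mathcal O(1)$.

The entries of $x$ on $\cI$ and of $y$ on $\cJ$ have magnitude at least $1$, while those of $g$ and $h$ have magnitude at most $1-3\varrho$. So the truncation keeps exactly the extra coordinates and the $L$ copies of $\cI$ (for even $k$) or of $\cJ$ (for odd $k$). By Lemma \ref{lem-step}, thresholding changes the kept entries by $\mathcal O(\zeta)$, which is absorbed in \eqref{eq-near}. Also $u^{k+1}=\Lambda u^k+\mathcal O(\zeta^2)$. Both claims therefore hold for $k+1$.

Since neither $\cI$ nor $\cJ$ is contained in $\cS$, claim (b) gives $\|x^k-\hat x\|\ge1-\varrho$ for all $k\ge1$.
\end{proof}

\begin{remark}
These matrices satisfy the restricted isometry bound at every order, so assuming a higher order cannot help. To obtain underdetermined examples, replace $A$ by $\operatorname{diag}(A,A')$, where $A'$ is any wide matrix with the required restricted isometry constant, and extend $\hat x$ by zeros. For small $\|x^0\|$, the new coordinates are discarded in the first step and remain zero.
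\end{remark}

Our patterns are assembled from the following types of coordinates, where $|\eta|\le1$. The last two columns give the contribution of one coordinate to $\Phi_+$ and $\Phi_-$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc|cc}
\text{type}&\bar x_i&x_i&y_i&g_i&h_i&\Phi_+&\Phi_-\\\hline
1&\frac12(\frac vP+\frac wQ)&\frac wQ&0&0&1&R^2/P&R^2/Q\\
2&0&1&-1&0&0&0&-4Q\\
3&0&1&0&0&\eta&R^2-(v+\eta)^2&R^2-(w-\eta)^2\\
4&v/P&0&0&1&1&4R^2/P&0\\
5&0&1&1&0&0&-4P&0
\end{array}
\]
Types $1'$ and $3'$ arise from types $1$ and $3$ by exchanging $(x_i,g_i)$ with $(y_i,h_i)$, and they have the same contributions. We take $\cI=\operatorname{supp}(x)$ and $\cJ=\operatorname{supp}(y)$. If the types $1,1'$ and the types $3,3'$ occur in pairs, the pattern is symmetric: $\Pi$ swaps each pair, negates type $2$, and fixes types $4$ and $5$.

\begin{lemma}\label{lem-simple}
The triple $(\delta,v,\tau)$ is trapping if $v(1+\delta)>2$ or $\sqrt\tau\delta>v(1-\delta^2)$. For $\tau=1$ one can take $t=s=|\cS|$.
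\end{lemma}
\begin{proof}
In the first case, take $t=n=\lceil1/\tau\rceil$ and $A=\sqrt{1+\delta}\,I$, and let $\bar x$ be a coordinate vector. Then
\[
\|x^{k+1}-\bar x\|\ge(v(1+\delta)-1)\|x^k-\bar x\|-\sqrt n\,v\lambda,
\]
so the error stays above $\frac12$ if $\lambda+\|x^0\|$ is small.

Otherwise, decrease $\delta$ slightly so that $v(1+\delta)<2$ and the second inequality still holds. Put $R=v\delta$, so that $\tau R^2>P^2$. The pattern with $s$ coordinates of type $4$ and $t$ of type $5$ has $(x,g)=(y,h)$ and $\Phi_+=4(sR^2/P-tP)$. Take $s=t=1$ if $\tau=1$, and $s/t$ slightly below $\tau$ otherwise. Lemma \ref{lem-trap} then applies.
\end{proof}

\subsection{Truncation at the true sparsity}

Define
\begin{equation}\label{eq-star}
\delta^*(v):=\begin{cases}
\dfrac{\sqrt{1+4v^2}-1}{2v},&0<v\le1,\\[2mm]
\sup\bigl\{\delta\in(0,\frac2v-1):\eqref{eq-W}\text{ holds with }R=v\delta\bigr\},&1<v<2,\\[1mm]
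0,&v\ge2.
\end{cases}
\end{equation}
We record two equivalences for $1\le v<2$, where $Q\le P$. First,
\begin{equation}\label{eq-theta0}
K_\theta<2\theta Q\iff 2Q^2>R^2\ \text{ and }\ \theta>\theta_0:=\frac{QR^2}{P(2Q^2-R^2)}.
\end{equation}
Second,
\begin{equation}\label{eq-Gamma}
K_\theta<d_\theta\iff\Gamma(\theta):=R^2\Bigl[\Bigl(1+\frac1P\Bigr)\Bigl(1+\frac1\theta\Bigr)+\Bigl(1+\frac1Q\Bigr)(1+\theta)\Bigr]<4.
\end{equation}
The function $\Gamma$ is increasing on $[1,\infty)$. Hence \eqref{eq-W} is equivalent to
\begin{equation}\label{eq-closed}
2Q^2>R^2\quad\text{and}\quad\Gamma(\max\{1,\theta_0\})<4.
\end{equation}
For fixed $v\in(1,2)$ this holds when $R$ is small and fails when $Q$ is small. Therefore $0<\delta^*(v)<\frac2v-1$.

\begin{theorem}\label{thm-window}
Let $v>0$ and $\delta\in(0,1)$.
\begin{enumerate}[{\rm(i)}]
\item If $\delta<\delta^*(v)$, then $(\delta,v,1)$ is convergent. In particular, the ITAT with $t=s$ and an $s$-sparse $x^0$ satisfies \eqref{eq-conv} whenever $\delta_{3s}\le\delta$.
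\item If $\delta>\delta^*(v)$, then $(\delta,v,1)$ is trapping, with $t=s=|\cS|$ depending on $\delta$ and $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $v\le1$, the inequality $\delta<\delta^*(v)$ means $\delta<v(1-\delta^2)$. Part (i) thus follows from Proposition \ref{prop-regular}(i), (ii) and Theorem \ref{thm-conv}. Part (ii) for $v\le1$ and for $v\ge2$ follows from Lemma \ref{lem-simple}.

It remains to prove (ii) for $1<v<2$. Choose $\delta^*(v)<\delta'<\delta''<\min\{\delta,\frac2v-1\}$ and put $R:=v\delta'$. Then \eqref{eq-W} fails. Consider two blocks of coordinates:
\[
\text{block I: types }1,1',2;\qquad\text{block II: types }1,1',3,3'.
\]
Since $w/Q>1/w>1$, each block is a symmetric pattern with $\alpha=\beta=1$ and $|\cS|=t=2$. In each, $p\ne0$, $q\ne0$, and neither $\cI$ nor $\cJ$ is contained in $\cS$. We shall find a convex combination of their values with $\Phi_+\ge0$ and $\Phi_-\ge0$.

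Block I has
\[
\Phi_+^{\rm I}=\frac{2R^2}P,\qquad\Phi_-^{\rm I}=\frac{2(R^2-2Q^2)}Q.
\]
If $2Q^2\le R^2$, block I alone suffices. Otherwise let $\theta:=\theta_0$, so that $K_\theta=2\theta Q$. If $\theta\le1$, then $K_1\le2Q<2(1-R^2)=d_1$, and a weight slightly above $1$ satisfies \eqref{eq-W}. Hence $\theta>1$. Similarly $K_\theta\ge d_\theta$, since otherwise a weight slightly above $\theta$ satisfies \eqref{eq-W}.

In block II take $\eta:=\frac{2\theta}{1+\theta}-v$, which lies in $(1-v,2-v)\subset(-1,1)$. Then $w-\eta=\frac2{1+\theta}$, and the table gives
\begin{gather*}
\Phi_+^{\rm I}+\theta\Phi_-^{\rm I}=0,\qquad\Phi_+^{\rm II}+\theta\Phi_-^{\rm II}=2(K_\theta-d_\theta)\ge0,\\
\Phi_-^{\rm II}-\Phi_+^{\rm II}=2R^2\Bigl(\frac1Q-\frac1P\Bigr)+\frac{8(\theta-1)}{\theta+1}>0.
\end{gather*}
It follows that $\Phi_-^{\rm II}>0>\Phi_-^{\rm I}$. Some convex combination therefore has $\Phi_-=0$, and the first line shows that it has $\Phi_+\ge0$.

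Now keep all vectors fixed and replace $R$ by $v\delta''$ in the definition of $\Phi_\pm$. Both combined values become strictly positive, and they remain so for nearby rational weights. A disjoint union of suitable numbers of the blocks then satisfies the assumptions of Lemma \ref{lem-trap}(i). Hence $(\delta'',v,1)$ is trapping, and so is $(\delta,v,1)$.
\end{proof}

\begin{remark}
{\rm(i)} The unit stepsize is the unique maximizer of $\delta^*$. Indeed, $\delta^*$ increases on $(0,1]$ to $\frac{\sqrt5-1}2$. For $v>1$, \eqref{eq-closed} implies $v^2\delta^2+\frac{\delta^2}{1-\delta^2}\le\frac14\Gamma(1)<1$, whereas $\delta^2+\frac{\delta^2}{1-\delta^2}=1$ at $\delta=\frac{\sqrt5-1}2$.

{\rm(ii)} Fix $\delta<\frac{\sqrt5-1}2$. Condition \eqref{eq-W} holds at $v=1$ with $\theta=1$. As $v$ increases toward $2/(1+\delta)$, its left side strictly increases and its right side strictly decreases. So it holds on an interval $[1,v_+(\delta))$, which gives the window \eqref{eq-new}. The requirement $2Q^2>R^2$ shows that $v_+(\delta)<2/(1+\delta)$.

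{\rm(iii)} Let $v=2-\kappa\sqrt\delta$ with $\kappa>0$ fixed and $\delta\to0$. Then $R\sim2\delta$, $Q\sim\kappa^2\delta$ and $P\to4$. If $\kappa^4<2$, then eventually $2Q^2<R^2$. If $\kappa^4>2$, then eventually \eqref{eq-W} holds with $\theta=1$. Hence
\[
v_+(\delta)=2-(2^{1/4}+o(1))\sqrt\delta.
\]
By comparison, the upper endpoint in \eqref{eq-old} tends to $1.618\ldots$, and the stability limit is $2-\mathcal O(\delta)$.
\end{remark}

\subsection{Truncation above the true sparsity}

The unit stepsize is no longer optimal when $\tau<1$. Put
\[
\underline\delta(\tau):=\frac{\sqrt{4+\tau}-\sqrt\tau}2,\quad
\overline\delta(\tau):=\sqrt{\frac2{2+2\sqrt\tau+\tau}},\quad
\overline v(\tau):=\sqrt{1+\frac\tau{(2+\sqrt\tau)^2}}.
\]
Both $(\underline\delta,1)$ and $(\overline\delta,\overline v)$ lie on the curve
\begin{equation}\label{eq-curve}
\sqrt\tau\,\delta=v(1-\delta^2),
\end{equation}
along which $\delta$ increases strictly with $v$. With $R=v\delta$, the curve reads $v^2=R^2+\sqrt\tau R$. Also $\overline v\,\overline\delta=2/(2+\sqrt\tau)$.

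\begin{theorem}\label{thm-over}
Let $\tau\in(0,1)$.
\begin{enumerate}[{\rm(i)}]
\item For $v\le1$, the triple $(\delta,v,\tau)$ is convergent if $\sqrt\tau\delta<v(1-\delta^2)$ and trapping if $\sqrt\tau\delta>v(1-\delta^2)$. The best threshold among these stepsizes is $\underline\delta(\tau)$.
\item There are $v>1$ and $\delta>\underline\delta(\tau)$ for which $(\delta,v,\tau)$ is convergent.
\item If $\delta>\overline\delta(\tau)$, then $(\delta,v,\tau)$ is trapping for every $v>0$.
\item If $\tau\le\frac14$ and $\delta<\overline\delta(\tau)$, then $(\delta,\overline v(\tau),\tau)$ is convergent.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm-conv} and the properties of \eqref{eq-curve}, the convergence statements in (i), (ii) and (iv) follow from parts (i), (iv) and (iii) of Proposition \ref{prop-regular}, respectively. Lemma \ref{lem-simple} proves the trapping statement in (i). It also proves (iii) when $v\le\overline v$ or $v(1+\delta)>2$.

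In the remaining case of (iii), $v>\overline v$. Decrease $\delta$ slightly so that $v(1+\delta)<2$ and still $\delta>\overline\delta$, and put $R=v\delta$. The quantity
\[
R+\sqrt{R^2+2\tau R^2/P}=v\delta+\sqrt{v^2\delta^2+\frac{2\tau\delta^2}{1-\delta^2}}
\]
increases with $v$ and $\delta$. At $(\overline\delta,\overline v)$ we have $1+2\tau/P=(1+\sqrt\tau)^2$, so the quantity equals $2$ there. At $(\delta,v)$ it therefore exceeds $2$, which gives
\begin{equation}\label{eq-disjoint}
(2-R)^2<R^2+2\tau R^2/P.
\end{equation}
Take $s$ coordinates of type $4$ and $t$ pairs of types $3,3'$. This pattern has
\[
\Phi_+=\frac{4sR^2}P+2t\bigl(R^2-(v+\eta)^2\bigr),\qquad\Phi_-=2t\bigl(R^2-(w-\eta)^2\bigr).
\]
Choose $\eta$ slightly above $w-R\in(0,1)$ and $s/t$ slightly below $\tau$. Then $\Phi_->0$, and $\Phi_+>0$ by \eqref{eq-disjoint}. Lemma \ref{lem-trap}(ii) completes the proof.
\end{proof}

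\begin{remark}
For $\tau\le\frac14$, the best threshold over all constant stepsizes is thus $\overline\delta(\tau)$. The gain over the unit stepsize is small: $\underline\delta(\frac14)\approx0.7808$, while $\overline\delta(\frac14)\approx0.7845$ and $\overline v(\frac14)\approx1.0198$. For $\frac14<\tau<1$ we have shown only that the best threshold lies in $(\underline\delta(\tau),\overline\delta(\tau)]$. We have not determined the whole stepsize window for $\tau<1$, nor the behavior exactly at the thresholds.
\end{remark}

\section{Numerical illustration}

Table \ref{tab} compares the exact window for $t=s$ with the range \eqref{eq-old} and with the stability limit of the gradient step. The values of $v_+$ are obtained from \eqref{eq-closed}. No proof depends on them.

\begin{table}[ht]
\centering
\caption{Stepsizes for the ITAT with $t=s$ under $\delta_{3s}\le\delta$.}\label{tab}
\medskip
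\begin{tabular}{c|c|c|c}
\hline
$\delta$&range \eqref{eq-old}&exact window \eqref{eq-new}&$2/(1+\delta)$\\\hline
0.1&$(0.424,\ 1.471)$&$(0.101,\ 1.624)$&1.818\\
0.2&$(0.477,\ 1.348)$&$(0.208,\ 1.459)$&1.667\\
0.3&$(0.546,\ 1.245)$&$(0.330,\ 1.331)$&1.538\\
0.5&$(0.764,\ 1.079)$&$(0.667,\ 1.127)$&1.333\\
0.6&$(0.955,\ 1.011)$&$(0.938,\ 1.025)$&1.250\\\hline
\end{tabular}
\end{table}

A cycle with the shape of block I already occurs in three dimensions.

\begin{example}\label{ex-cycle}
Let $t=s=2$, $v=\frac32$, $\varepsilon=0$ and
\[
A^\top A=\begin{pmatrix}1&0&1/6\\0&1&-1/6\\1/6&-1/6&1\end{pmatrix},\qquad\bar x=(7,7,0).
\]
Then $\delta=\sqrt2/6\approx0.236$ and $\|I-vA^\top A\|<0.86$. The stepsize lies in the range printed in \cite[Theorem 3.1]{HWY}. The gradient step maps
\[
(12,0,6)\mapsto(3,12,-6),\qquad(0,12,-6)\mapsto(12,3,6).
\]
Hence IHT alternates between $(12,0,6)$ and $(0,12,-6)$. The truncations have no ties and the gradient step is a contraction. So, for small $\lambda$, the ITAT stays near this cycle from all nearby initial points.
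\end{example}

\begin{appendices}
\section{Proof of Proposition \ref{prop-regular}}\label{app}

Exchanging $(x,g,\cI,\alpha)$ with $(y,h,\cJ,\beta)$ preserves $\Phi_\pm$ and changes the sign of $\Psi$. It therefore suffices to prove \eqref{eq-regular} for patterns with $\alpha\le\beta$.

Fix $\theta\ge1$ and a number $e$ with
\begin{equation}\label{eq-e}
2\tau R^2/P\le e\le\min\{2P,\ 2\theta Q,\ d_\theta\}.
\end{equation}
Put $X:=\frac vP-\frac12$ and $Y:=\frac wQ-\frac12$. For $|\sigma|<e$, define
\[
K(\sigma):=\Bigl[K_\theta-\sigma\Bigl(XY-\frac14\Bigr)+\frac{\sigma^2}4\Bigl(\frac{(Y-X)^2}{e-\sigma}+\frac{(X+Y)^2}{e+\sigma}\Bigr)\Bigr]_+.
\]

\begin{lemma}\label{lem-coord}
Assume \eqref{eq-e}. Let $0\le\sigma<e$ and $\sigma v\le4R^2$, and assume that $\sigma=0$ or $\tau v\le2P$. Consider a pattern with $|\cS|\le\tau t$ whose levels satisfy $\alpha\le\beta$ and
\begin{align}
(\tau K(\sigma)-e-\sigma)\beta^2&\le(1-\tau)(e-\sigma)\alpha^2,\label{eq-C2}\\
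(\tau K(-\sigma)-e+\sigma)\alpha^2&\le(1-\tau)(e+\sigma)\beta^2.\label{eq-C3}
\end{align}
Then $\Phi_++\theta\Phi_-+\sigma\Psi\le0$.
\end{lemma}
\begin{proof}
Let $F_i$ be the contribution of coordinate $i$ to $\Phi_++\theta\Phi_-+\sigma\Psi$. We omit the subscript $i$ from the vectors. If $i\notin\cS\cup\cI\cup\cJ$, then $r=r'=0$ and $F_i\le0$. Four cases remain.

\emph{Case 1: $i\in\cI\cap\cJ$.} Here $g=h=0$, so
\[
F_i=-Pp^2-\theta Qq^2+\sigma(r^2-r'^2)\le-(e-\sigma)r^2-(e+\sigma)r'^2\le0.
\]
If $i\notin\cS$, this gives $F_i\le-(e-\sigma)\alpha^2-(e+\sigma)\beta^2$.

\emph{Case 2: $i\in\cI\setminus(\cS\cup\cJ)$.} Here $p=q=r=x$ and $r'=g=0$. The numbers $vx+h$ and $wx-h$ have sum $2x$, so $(vx+h)^2+\theta(wx-h)^2\ge\frac{4\theta}{1+\theta}x^2$. Thus
\[
F_i\le-(d_\theta-\sigma)x^2\le-(e-\sigma)\alpha^2.
\]
Likewise $F_i\le-(e+\sigma)\beta^2$ for $i\in\cJ\setminus(\cS\cup\cI)$.

\emph{Case 3: $i\in\cS\setminus(\cI\cup\cJ)$.} Here $q=0$, and
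\[
F_i=-Pp^2-2vp(g+h)-(g+h)^2-\theta(g-h)^2+\tfrac\sigma2p(g-h).
\]
Maximizing over $p$ gives
\[
F_i\le\frac{R^2}P(g+h)^2+\frac{\sigma v}{2P}(h^2-g^2)-\Bigl(\theta-\frac{\sigma^2}{16P}\Bigr)(g-h)^2.
\]
The last term can be dropped, since $\sigma^2\le4P^2\le16P$. Using $(g+h)^2\le2g^2+2h^2$ and $\sigma v\le4R^2$, we get
\[
F_i\le Z_0:=\frac{2R^2}P(\alpha^2+\beta^2)+\frac{\sigma v}{2P}(\beta^2-\alpha^2).
\]

\emph{Case 4: $i\in(\cS\cap\cI)\setminus\cJ$.} Here $g=0$. With $\hat p:=p+vh/P$ and $\hat q:=q-wh/Q$, completing the squares gives
\[
F_i=K_\theta h^2-P\hat p^2-\theta Q\hat q^2+\sigma\bigl[(\hat p-Xh)(\hat q+Yh)+\tfrac14h^2\bigr].
\]
Write $\hat p=u+z$ and $\hat q=u-z$. By \eqref{eq-e},
\begin{align*}
F_i\le{}&\bigl[K_\theta-\sigma(XY-\tfrac14)\bigr]h^2-(e-\sigma)u^2+\sigma(Y-X)hu\\
&-(e+\sigma)z^2+\sigma(X+Y)hz.
\end{align*}
Maximizing over $u$ and $z$ yields $F_i\le K(\sigma)\beta^2$. Likewise $F_i\le K(-\sigma)\alpha^2$ for $i\in(\cS\cap\cJ)\setminus\cI$.

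To sum these bounds, let $n_0,n_1,n_2,n_3$ count the elements of $\cS$ that lie in neither of $\cI,\cJ$, only in $\cI$, only in $\cJ$, and in both. Then $|\cI\setminus\cS|=t-n_1-n_3$ and $|\cJ\setminus\cS|=t-n_2-n_3$. Hence
\[
\sum_iF_i\le n_0Z_0+n_1Z_1+n_2Z_2+n_3Z_3-tZ_3,
\]
where
\begin{gather*}
Z_1:=K(\sigma)\beta^2+(e-\sigma)\alpha^2,\qquad Z_2:=K(-\sigma)\alpha^2+(e+\sigma)\beta^2,\\
Z_3:=e(\alpha^2+\beta^2)+\sigma(\beta^2-\alpha^2).
\end{gather*}
We have $\tau Z_0\le Z_3$ by \eqref{eq-e} and the assumption that $\sigma=0$ or $\tau v\le2P$. Conditions \eqref{eq-C2} and \eqref{eq-C3} say that $\tau Z_1\le Z_3$ and $\tau Z_2\le Z_3$. Also $\tau Z_3\le Z_3$. Since $n_0+n_1+n_2+n_3\le\tau t$, the sum is nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-regular}]
For $\sigma=0$, conditions \eqref{eq-C2} and \eqref{eq-C3} hold for all levels as soon as $\tau K_\theta\le e$. We use this in (i) and (ii).

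(i) Take $\theta=1$ and $e=2P$. Since $v\le1$, we have $P\le Q$ and $2P\le2(1-R^2)=d_1$. Moreover $\tau K_1\le2\tau R^2/P\le2P$.

(ii) We first show that $\theta$ in \eqref{eq-W} can be chosen in $[1,P/Q]$. If \eqref{eq-W} holds with a larger $\theta$, then $K_{P/Q}<d_{P/Q}$, because the function $\Gamma$ in \eqref{eq-Gamma} is increasing. As $P+Q\ge2-2R^2$,
\[
2P-d_{P/Q}=\frac{2P(P+Q-2)}{P+Q}+\frac{R^2(P+Q)}Q\ge R^2\Bigl(\frac{P+Q}Q-\frac{4P}{P+Q}\Bigr)\ge0.
\]
Thus \eqref{eq-W} also holds with $\theta=P/Q$. For $\theta\in[1,P/Q]$ we have $2R^2/P\le K_\theta$ and $2\theta Q\le2P$. So $e:=K_\theta$ satisfies \eqref{eq-e}.

(iii) Let $\omega:=\sqrt\tau\le\frac12$. Then
\[
P=\omega R\le0.4,\qquad R=1-P/2\ge0.8,\qquad v^2=1+P^2/4.
\]
Hence $0<v-1\le P^2/8\le0.02$, and $Q=P-4(v-1)\ge PR>0$. Take $\theta=1+\omega$ and $e=2P$. Then $\theta Q\ge P$ and $d_\theta=2\tau R^2/P=2P$, so \eqref{eq-e} holds. Also
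\[
\tau K_\theta=P^2\Bigl(\frac1P+\frac\theta Q\Bigr)\le P\Bigl(1+\frac\theta R\Bigr)\le2.875P.
\]

If $0.6\beta^2\le\alpha^2\le\beta^2$, take $\sigma=0$. Conditions \eqref{eq-C2} and \eqref{eq-C3} hold because $\tau K_\theta-e\le0.875P$ and $(1-\tau)e\ge1.5P$.

If $\alpha^2<0.6\beta^2$, take $\sigma=0.6P$. The bounds above give $\sigma v\le4R^2$ and $\tau v\le2P$. The function $z\mapsto z/(z^2-R^2)$ decreases for $z>R$, so $X\le Y$. Furthermore,
\[
\omega X=1+\frac{v-1}R\in[1,\ 1.025],\qquad\omega Y\le\frac1{R^2}-\frac\omega2=1+\frac\omega2+\frac{\omega^2}4\le1.3125.
\]
Consequently
\[
\tfrac{15}{16}\le\tau(XY-\tfrac14)\le1.35,\qquad\tau(Y-X)^2\le0.1,\qquad\tau(X+Y)^2\le5.5.
\]
It follows that
\begin{align*}
\tau K(\sigma)&\le P\bigl[2.875-0.5625+0.09\bigl(\tfrac{0.1}{1.4}+\tfrac{5.5}{2.6}\bigr)\bigr]<2.6P=e+\sigma,\\
\tau K(-\sigma)&\le P\bigl[2.875+0.81+0.09\bigl(\tfrac{0.1}{2.6}+\tfrac{5.5}{1.4}\bigr)\bigr]<4.1P.
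\end{align*}
The first line gives \eqref{eq-C2}. The second gives \eqref{eq-C3}, since $(4.1-1.4)\cdot0.6<0.75\cdot2.6$. Thus \eqref{eq-regular} holds with $\sigma_0=0.6P$.

(iv) Let $R$ depend on $v$ through $P=\sqrt\tau R$, and let $e:=2P=2\tau R^2/P$. At $v=\theta=1$ we have
\[
R>\tfrac12,\qquad P=Q=1-R^2,\qquad\tau K_1=d_1=e,\qquad XY-\tfrac14=\frac{1-P}{P^2}>0.
\]
Since $\tau<1$, a small $\sigma>0$ satisfies, at this point,
\begin{gather*}
\sigma<e,\qquad\sigma v<4R^2,\qquad\tau v<2P,\\
\tau K(\sigma)<e+\sigma,\qquad\tau K(-\sigma)-e+\sigma<(1-\tau)(e+\sigma).
\end{gather*}
Fix such a $\sigma$. The derivative of $d_\theta$ at $\theta=1$ is $1-R^2>0$. We can therefore fix $\theta>1$ so close to $1$ that, at $v=1$, these five inequalities still hold, and in addition $d_\theta>e$ and $2\theta Q>e$. All seven inequalities are strict, so they persist for $v$ near $1$, as does $R<2-v$. They imply \eqref{eq-e}, and they imply \eqref{eq-C2} and \eqref{eq-C3} whenever $\alpha\le\beta$. Lemma \ref{lem-coord} completes the proof.
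\end{proof}
\end{appendices}

\end{document}
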